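# Sharp Thresholds for Almost Exact Recovery from One Snapshot of Gossip Opinion Dynamics over Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one state vector of gossip opinion dynamics with stubborn agents reveals the two communities of a stochastic block model (SBM). Let $\beta$ and $\gamma$ be the fractions of an agent's links that lead to the other community and to stubborn agents. Xing and Johansson obtained almost exact recovery by $k$-means in a transient time interval, under conditions that include $\beta=o(1/\log n)$. We treat the whole range $\beta,\gamma\to0$, at all times and for all bounded initial states. Recovery is governed by an explicit effective gap. Apart from an initial mixing term and a finite-size term, splitting the states at their median succeeds when this gap is $\omega(\gamma)$. When it is $O(\gamma)$ and the stubborn opinions are nondegenerate, every threshold fails. For $k$-means the transition is at the larger scale $\sqrt\gamma$. In particular, if stubborn agents pull the communities apart, one snapshot in the long run gives almost exact recovery by thresholding if and only if $\log(1/\beta)-\beta\log_2(1/\gamma)\to\infty$.

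## I. Introduction

Social networks often consist of groups whose members interact mostly with one another. For the SBM, finding these groups from the edges is well understood [1]. In opinion dynamics the edges are usually hidden, and an observer may have only one poll, which records the opinions of all agents at one moment. Stubborn agents can create a difference between the groups, but they also keep producing outliers that obscure it. This paper determines which effect prevails.

### A. Related Work

Blind community detection recovers a partition from snapshots of many runs of a dynamical system [2]. For a single run of the gossip model with stubborn agents [3], the paper [4] clusters time averages over a deterministic weighted graph. For the same type of graph, [5] shows by second moments that states form transient clusters before the communities have mixed. Concentration of expected final states and time averages over random graphs is proved in [6]. Without stubborn agents, [7] derives detection protocols from pairwise averaging on regular clustered graphs, and [8] treats the SBM using a specially designed update rule.

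The closest work is that of Xing and Johansson [9], whose model we adopt. Let $l_{\rm s}$ and $l_{\rm d}$ be the link probabilities within and between communities, and let $l^{(\rm s)}=\omega(\log n)$ be the expected number of stubborn neighbors. Theorem 1 of [9] states that $k$-means, applied to one state vector, achieves almost exact recovery if the initial community averages differ and

$$l_{\rm s}=\omega(l_{\rm d}\log n),\qquad nl_{\rm d}=\omega(l^{(\rm s)}\log n),\qquad l_{\rm d}=\omega\big(\sqrt{l_{\rm s}(\log n)/n}\big).\tag{1}$$

The time must lie between $\Theta(n\log n)$ and $o(nl_{\rm s}/l_{\rm d})$. A second theorem there uses time averages under strong stubborn influence, a regime that we do not consider.

Our analysis borrows an idea from Chatterjee, Diaconis, Sly, and Zhang [10]: track the fragments of a repeatedly averaged mass, and apply second moments only once they are small. Our tokens are a version of the piles of Caputo, Quattropani, and Sau [11]. Those papers study mixing times without stubborn agents. We also use the orthogonal decomposition of states found in [5], [7].

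### B. Contributions

We replace (1) by $l_{\rm d}=o(l_{\rm s})$ and $l^{(\rm s)}=o(nl_{\rm s})$, and we place no upper limit on time. Theorem 1 gives a recovery condition for splitting the states at their median (Algorithm 1). It also gives a converse that covers every threshold, even one chosen with knowledge of the labels. Theorem 2 shows that $k$-means needs a much larger gap.

Corollary 1 extends the recovery interval of [9] and locates its end, which may be infinite. Corollary 2 gives a necessary and sufficient condition in the long run, with no condition on the initial gap. Proposition 1 shows that $l_{\rm d}=o(l_{\rm s})$ is necessary for any algorithm based on one snapshot.

The new feature is that the difference between community averages does not decide recovery. Part of this difference, sometimes almost all of it, is carried by a vanishing fraction of the agents. We compute the remaining part.

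### C. Outline

Sections II and III describe the model and the problem. Section IV contains the results, Section V gives examples, and Section VI concludes. Two lemmas are proved in the Appendix.

**Notation.** For $x,y\in\mathbb R^N$ we use the normalized inner product $\langle x,y\rangle=x^{\rm T}y/N$ and norm $\|x\|=\langle x,x\rangle^{1/2}$. For matrices, $\|\cdot\|$ is the spectral norm. For a random vector or scalar, $\|x\|_{\mathbb E}=(\mathbb E\|x\|^2)^{1/2}$. The all-one vector is $\mathbf 1$, and $e_i$ is a coordinate vector. Limits are taken as $n\to\infty$, possibly along a subsequence. We write w.h.p. for "with probability $1-o(1)$," and $O_P,o_P$ for bounds in probability. Positive constants $C,c$ may change between lines and do not depend on $n$ or time.

## II. Preliminaries

### A. Two-Community SBM

**Definition 1 (SBM).** Let $N$ be even. Set $\sigma_i=1$ for $i\le N/2$ and $\sigma_i=-1$ for $N/2<i\le N$. Distinct agents $i,j$ are joined independently, with probability $l_{\rm s}\in(0,1)$ if $\sigma_i=\sigma_j$ and $l_{\rm d}\in(0,1)$ otherwise. Edges of the second kind are called cross edges.

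### B. Gossip Model with Stubborn Agents

Consider a graph with $N$ regular agents, $n_{\rm s}$ stubborn agents, and $\alpha$ edges, none of which joins two stubborn agents. Put $n=N+n_{\rm s}$. The regular states form $X(t)\in\mathbb R^N$, and the stubborn states form a fixed vector $z\in\mathbb R^{n_{\rm s}}$. At each step an edge is drawn uniformly and independently. Its regular endpoints, called active, move to the midpoint of the two endpoint states. Thus

$$X(t+1)=Q(t)X(t)+R(t)z.\tag{2}$$

For an edge between regular agents $i,j$, we have $Q=I-\frac12(e_i-e_j)(e_i-e_j)^{\rm T}$ and $R=0$. For an edge between a regular agent $i$ and a stubborn agent $j$, we have $Q=I-\frac12e_ie_i^{\rm T}$ and $R=\frac12e_ie_j^{\rm T}$.

### C. SBM with Stubborn Agents

**Definition 2 (SBM-S [9]).** The regular agents form an SBM. In addition, each regular agent $i$ is joined to each stubborn agent $j$ independently with probability $l^{(\rm s)}_{ij}$. Write $L^{(\rm s)}=[l^{(\rm s)}_{ij}]$.

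The graph is sampled once, and (2) then runs on it. All parameters may depend on $n$.

## III. Problem Formulation

The error of an estimate $\hat\sigma\in\{\pm1\}^N$ is

$$\operatorname{Err}(\hat\sigma)=\min_{\iota=\pm1}\frac1N\#\{i:\hat\sigma_i\ne\iota\sigma_i\}.$$

**Definition 3.** An estimate achieves *almost exact recovery* if $\operatorname{Err}(\hat\sigma)=o_P(1)$. It *fails* if $\lim_{c\downarrow0}\limsup_n\mathbb P\{\operatorname{Err}(\hat\sigma)\le c\}=0$.

We call $\hat\sigma$ a *threshold estimate* if, up to a global sign, there is a number $x$ such that $\hat\sigma_i=1$ when $X_i(t)>x$ and $\hat\sigma_i=-1$ when $X_i(t)<x$. The number $x$ may depend on anything, including $\sigma$.

*Problem:* For a deterministic time $t=t(n)$, decide whether a threshold estimate achieves almost exact recovery from $X(t)$, and find one that uses no link probabilities.

## IV. Detection Algorithms and Performance

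We work under two standing assumptions.

**Assumption 1.**
(i) Every row of $L^{(\rm s)}$ has the same sum $l^{(\rm s)}$.
(ii) The vectors $X(0)$ and $z$ are deterministic, with entries in $[-1,1]$.
(iii) The ratio $N/n$ is a constant in $(0,1)$.

**Assumption 2.** We have $l^{(\rm s)}=\omega(\log n)$, $l_{\rm d}=o(l_{\rm s})$, and $l^{(\rm s)}=o(nl_{\rm s})$.

*Remark 1.* Up to rescaling of the states, Assumption 1 and the bound $l^{(\rm s)}=\omega(\log n)$ are also standing assumptions in [9]. The other two conditions follow from (1).

Define

$$a=\frac{Nl_{\rm s}}2,\qquad b=\frac{Nl_{\rm d}}2,\qquad g=l^{(\rm s)},\qquad d=a+b+g,$$

$$\beta=\frac bd,\qquad\gamma=\frac gd,\qquad\kappa=\beta+\frac\gamma2,\qquad K=\Big\lfloor\log_2\frac1\gamma\Big\rfloor.$$

Then $\kappa\to0$ and $d\le2N$ for large $n$. We will repeatedly use

$$N\gamma\ge g/2,\qquad\gamma\le2\kappa,\qquad\tfrac12<\gamma2^K\le1,\qquad K=O(\log n),\qquad\sqrt\gamma K^2\to0.\tag{3}$$

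Let $\bar\alpha$ be the expected number of edges. The rescaled time $\tau=\tau(t)=td/\bar\alpha\sim2t/N$ counts interactions per agent. The initial gap, the stubborn gap, and the spread of stubborn opinions are

$$\theta_0=\langle\sigma,X(0)\rangle,\qquad\zeta=\frac{\langle\sigma,L^{(\rm s)}z\rangle}g,\qquad\nu=\min_{x\in\mathbb R}\frac1{Ng}\sum_{i,j}l^{(\rm s)}_{ij}|z_j-x|.$$

Shifting $z$ by a constant leaves $\zeta$ unchanged, so $|\zeta|\le\nu\le1$. The *effective gap* and the *noise level* are

$$\theta(t)=\theta_0e^{-\kappa\tau}+\frac{\gamma\zeta}{2\kappa}\big[(1-\kappa)^K-e^{-\kappa\tau}\big],\tag{4}$$

$$\eta(t)=\gamma+e^{-\tau/5}+\Big(\frac{\gamma/\kappa+e^{-\kappa\tau/2}}N\Big)^{1/2}.\tag{5}$$

The next condition is needed only for the converse.

**Assumption 3.** $\liminf_n\big[\nu-|\zeta|(1-\kappa)^K\big]>0$.

*Remark 2.* The condition says that some stubborn influence pushes agents toward the other community. Where it is needed in the corollaries, it follows from $\nu=\Omega(1)$.

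> **Algorithm 1 (Recovery Based on the Median)**
> **Input:** One state vector $X(t)$. **Output:** Estimate $\hat\sigma$.
> 1. Sort the agents by state, breaking ties arbitrarily.
> 2. Label the upper half $1$ and the lower half $-1$.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold, and let $t=t(n)$ be arbitrary.

(i) If $|\theta(t)|=\omega(\eta(t))$, then Algorithm 1 achieves almost exact recovery, with

$$\operatorname{Err}(\hat\sigma)=O_P\Big(\kappa+\frac\gamma{|\theta(t)|}+\frac{\eta(t)^2}{\theta(t)^2}\Big).$$

(ii) If $|\theta(t)|+\eta(t)=O(\gamma)$ and Assumption 3 holds, then every threshold estimate fails.

The proof follows each stubborn interaction by means of *tokens*. Let $m(t)=\langle\mathbf 1,X(t)\rangle$. Initially there are no tokens, and each step acts as follows.

- Every token of an active agent increases its generation by one. Tokens that reach generation $K$ are deleted.
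- If both endpoints are regular, each also receives a copy of the other's tokens.
- If agent $i$ meets the stubborn agent $j$, it receives a new token of generation $0$ and charge $(z_j-m(t))/2\in[-1,1]$.

For $0\le k<K$, let $P^k_i(t)$ be $2^{-k}$ times the total charge of the generation-$k$ tokens at $i$. Define $\tilde P^k_i(t)$ in the same way with absolute charges, and $Z^k_i(t)$ with all charges replaced by one. Then $|P^k_i|\le\tilde P^k_i\le Z^k_i\le1$. Put $P=\sum_{k<K}P^k$.

Appendix A defines a set of *typical* graphs of probability $1-o(1)$. In the next two lemmas and the proofs of both theorems, we condition on a typical graph. All bounds are uniform in that graph and in $t,k,\ell$, for large $n$.

**Lemma 1.** Under Assumptions 1 and 2, the following hold for $k,\ell<K$.

(a) $\|\langle\mathbf 1,Z^k\rangle\|_{\mathbb E}\le3\gamma$ and $\mathbb E\|Z^k\|^2\le C\gamma2^{-k}$. Hence $\|P\|_{\mathbb E}\le C\sqrt\gamma$.

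(b) The quantity $F_{k\ell}=\mathbb E\langle Z^k,Z^\ell\rangle-\mathbb I_{[k=\ell]}2^{-k}\mathbb E\langle\mathbf 1,Z^k\rangle$ satisfies

$$F_{k\ell}\le C\gamma^2+o(\gamma)2^{-(k+\ell)/2}.$$

(c) If $2^ke^{-\tau/4}\to0$, then $\langle\mathbf 1,Z^k\rangle\le3\gamma$ w.h.p., and

$$\langle\mathbf 1,\tilde P^k\rangle\ge\tfrac\gamma2\big(\nu-o_P(1)\big),\qquad\langle\sigma,P^k\rangle=\tfrac\gamma2\big(\zeta(1-\kappa)^k+o_P(1)\big).$$

(d) $\big\|\langle\sigma,P(t)\rangle-\frac{\gamma\zeta}{2\kappa}[1-(1-\kappa)^K]\big\|_{\mathbb E}\le C\eta(t)$.

**Lemma 2.** Under Assumptions 1 and 2, with $\mu(t)=m(t)-\langle\mathbf 1,P(t)\rangle$,

$$X(t)=\mu(t)\mathbf 1+\theta(t)\sigma+P(t)+V(t),\qquad\mathbb E\|V(t)\|^2\le C\big(\kappa\theta(t)^2+\eta(t)^2\big).\tag{6}$$

*Proof of Theorem 1:* We omit the argument $t$. We first show that

$$\mathbb E\,\#\{i:|P_i|\ge h\}\le CN\gamma/h,\qquad0<h\le1.\tag{7}$$

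We may assume $h\ge\gamma$. Let $k=\lfloor\log_2(1/h)\rfloor$. By Lemma 1(a), the expected fraction of agents holding a token of generation below $k$ is at most $3\gamma2^k$. Also $\|\sum_{\ell\ge k}P^\ell\|_{\mathbb E}^2\le C\gamma2^{-k}$. Chebyshev's inequality now gives (7).

(i) Note that $|\theta|\le2$. Let $B$ be the set of agents with $\max\{|P_i|,|V_i|\}\ge|\theta|/2$. By (6) and (7),

$$\mathbb E\,\#B\le CN\big(\kappa+\gamma/|\theta|+\eta^2/\theta^2\big).$$

Outside $B$, the sign of $X_i-\mu$ is that of $\theta\sigma_i$. Suppose $\theta>0$, the other case being symmetric. If the upper half contains an agent outside $B$ with $\sigma_i=-1$, then it contains every agent outside $B$ with $\sigma_i=1$. So at least one half has no more than $\#B$ mislabeled agents. The two halves have equally many, and therefore $\operatorname{Err}\le2\#B/N$.

(ii) Choose $c_0>0$ with $\nu-|\zeta|(1-\kappa)^K\ge24c_0$ for large $n$. Fix an integer $M\ge1$, and set $k=K-M$ and $h=c_02^{-k-1}$. The constants below do not depend on $M$. We have $|\theta|+\|V\|_{\mathbb E}\le C\gamma$. Lemma 1(c) applies, because $e^{-\tau/5}=O(\gamma)$ gives $2^ke^{-\tau/4}=O(\gamma^{1/4})$.

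Call agent $i$ *clean* if it has at most one token of generation $k$, has none of a lower generation, and satisfies

$$|\theta|+|V_i|+\sum_{\ell>k}Z^\ell_i<h.$$

A clean agent has $|X_i-\mu-P^k_i|<h$. Since $2^\ell Z^\ell_i$ counts tokens,

$$Z^k_i\,\mathbb I_{[i\text{ not clean}]}\le Z^k_i\Big[(2^kZ^k_i-1)+\sum_{\ell<k}2^\ell Z^\ell_i+\frac1h\Big(\sum_{\ell>k}Z^\ell_i+|\theta|+|V_i|\Big)\Big].$$

By Lemma 1(a), (b) and the Cauchy–Schwarz inequality, the expected average of the right side is at most

$$\sum_{\ell\le k}2^\ell F_{k\ell}+\frac1h\sum_{\ell>k}F_{k\ell}+\frac{C\gamma\sqrt{\gamma2^{-k}}}h\le C\gamma\big(M2^{-M}+2^{-M/2}\big)+o(\gamma).$$

By (6) and (7), the expected fraction of agents with $|X_i-\mu|\ge h$ is at most $C2^{-M}$. Markov's inequality and Lemma 1(c) show that the following all hold with probability at least $1-C2^{-M/2}-o(1)$:

1. At least $3N/4$ agents satisfy $|X_i-\mu|<h$.
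2. $\sum_iZ^k_i\le3\gamma N$, and the agents that are not clean contribute at most $c_0\gamma N$ to this sum.
3. $\sum_i\frac12(\tilde P^k_i-\iota\sigma_iP^k_i)\ge5c_0\gamma N$ for both $\iota=\pm1$.

Fix $\iota$. A generation-$k$ token at $i$ with charge $\xi$ contributes $2^{-k}\max\{-\iota\sigma_i\xi,0\}$ to the sum in item 3. Tokens with $|\xi|\le c_0$ contribute at most $3c_0\gamma N$ in total. Tokens at agents that are not clean contribute at most $c_0\gamma N$. Hence at least $c_0\gamma2^kN\ge c_02^{-M-1}N$ clean agents hold a token with $\iota\sigma_i\xi<-c_0$. Each of them satisfies $\iota\sigma_i(X_i-\mu)<-h$.

Now take any threshold $x$. If $|x-\mu|<h$, these agents have $\hat\sigma_i\ne\iota\sigma_i$, and this holds for each $\iota$. If $|x-\mu|\ge h$, the agents in item 1 all receive the same label. Thus $\operatorname{Err}\ge\min\{1/4,c_02^{-M-1}\}$. Since $M$ is arbitrary, the estimate fails. ∎

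*Remark 3.* If $\gamma=\Omega(n^{-1/2})$ and $\tau\ge5\log(1/\gamma)$, then $\eta=\Theta(\gamma)$. Under Assumption 3, a threshold estimate then achieves almost exact recovery if and only if $|\theta(t)|/\gamma\to\infty$, and Algorithm 1 is such an estimate. The condition on $\gamma$ holds in particular when $d=O(\sqrt n)$.

We next consider the estimate used in [9]. By $k$-means we mean a partition into two clusters that minimizes the within-cluster sum of squares. It is a threshold estimate.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold. If $|\theta(t)|=\omega(\sqrt\gamma+\eta(t))$, then $k$-means applied to $X(t)$ achieves almost exact recovery. If $|\theta(t)|+\eta(t)=o(\sqrt\gamma)$ and $\nu=\Omega(1)$, then it fails.

*Proof:* In the first case, the vector $y=\mu\mathbf 1+\theta\sigma$ satisfies $\|X-y\|=o_P(|\theta|)$ by the two lemmas. The best two-valued approximation $\hat y$ of $X$ has $\|\hat y-y\|\le2\|X-y\|$. So $|\hat y_i-y_i|<|\theta|$ for all but $o_P(N)$ agents, and w.h.p. these agents are partitioned correctly.

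In the second case, put $x=X-m\mathbf 1$. The lemmas give

$$\|x-P\|=o_P(\sqrt\gamma),\qquad\|x\|=O_P(\sqrt\gamma),\qquad\langle\sigma,x\rangle=o_P(\sqrt\gamma),$$

where we used $\sum_k\langle\mathbf 1,Z^k\rangle=O_P(\gamma K)$. The $k$-means partition $(B,B^c)$ maximizes

$$\Gamma(B)=\frac{\langle\mathbf 1_B,x\rangle^2}{p(1-p)},\qquad p=\frac{\#B}N.$$

An agent has at most one token of generation $0$. By Lemma 1(c), w.h.p. one of the two sets $B=\{i:\pm P^0_i>0\}$ has $p\le3\gamma$ and $|\langle\mathbf 1_B,P^0\rangle|\ge\gamma(\nu/4-o_P(1))$. For this set, Lemma 1(b) gives

$$|\langle\mathbf 1_B,x-P^0\rangle|\le\sqrt{3\gamma}\,\|x-P\|+\sum_{\ell\ge1}\langle Z^0,Z^\ell\rangle=o_P(\gamma).$$

Hence $\max\Gamma\ge\gamma\nu^2/75$ w.h.p. On the other hand, every partition with error at most $c\le1/4$ has

$$\Gamma\le\tfrac43\big(|\langle\sigma,x\rangle|+2\sqrt c\,\|x\|\big)^2\le o_P(\gamma)+c\,O_P(\gamma).$$

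Letting $c\downarrow0$ proves failure. ∎

The two theorems give explicit conditions in the transient phase and in the long run.

**Corollary 1.** Suppose that Assumptions 1 and 2 hold, $|\theta_0|=\Omega(1)$, and $t=\omega(n)$.

(i) If $t=o(n/\kappa)$, then Algorithm 1 and $k$-means both achieve almost exact recovery.

(ii) Suppose that $\theta_0\zeta\ge0$, $\nu=\Omega(1)$, and $\gamma=\Omega(n^{-1/2})$. Then Algorithm 1 achieves almost exact recovery if

$$\frac{e^{-\kappa\tau}}\gamma+\frac{|\zeta|(1-\kappa)^K}\kappa\to\infty,\tag{8}$$

and otherwise no threshold estimate does.

*Proof:* The second term of (4) is at most $\gamma(K+\tau)$ in absolute value. In (i), this gives $\theta=\theta_0+o(1)$, while $\eta\to0$.

For (ii), pass to subsequences. If $\tau\le5\log(1/\gamma)$, then $e^{-\kappa\tau}\ge\gamma^{5\kappa}$. So (8) holds and $|\theta|=\Theta(e^{-\kappa\tau})=\omega(\eta)$.

If $\tau>5\log(1/\gamma)$, then $\eta=\Theta(\gamma)$ and the bracket in (4) is nonnegative. Since $\gamma|\zeta|/(2\kappa)\le1$, the ratio $|\theta|/\gamma$ has the same order as the expression in (8). When that expression is bounded, $|\zeta|(1-\kappa)^K=O(\kappa)$, so Assumption 3 holds. Apply Theorem 1. ∎

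*Remark 4.* Under (1), $n/\kappa=\Theta(nl_{\rm s}/l_{\rm d})$. Part (i) therefore contains Theorem 1 of [9] for an initial gap bounded away from zero. The statement in [9] asks only that $\theta_0\ne0$. Example 3 shows that some quantitative bound is necessary.

**Corollary 2.** Suppose that Assumptions 1 and 2 hold, $|\zeta|=\Omega(1)$, and $\kappa\tau\ge2\log(1/\gamma)$. For any $X(0)$, Algorithm 1 achieves almost exact recovery if

$$\log\frac1\beta-\beta\log_2\frac1\gamma\to\infty,\tag{9}$$

and otherwise no threshold estimate does. The $k$-means estimate achieves almost exact recovery if $\beta=o(\sqrt\gamma)$ and fails if $\beta=\omega(\sqrt\gamma)$.

*Proof:* Put $\rho=(1-\kappa)^K/\kappa$. Then

$$|\theta|/\gamma=|\zeta|\rho/2+o(1),\qquad\eta/\gamma=\Theta\big(1+(N\gamma\kappa)^{-1/2}\big).$$

We again argue along subsequences. If $\kappa K<1/2$, then $\rho\ge1/(2\kappa)\to\infty$ and $|\theta|=\omega(\eta)$. If $\kappa K\ge1/2$, then $N\gamma\kappa\ge g/(4K)\to\infty$, so $\eta=\Theta(\gamma)$. Bounded $\rho$ implies Assumption 3, since $\nu\ge|\zeta|$. By Theorem 1, the recovery condition is $\rho\to\infty$.

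Condition (9) says that $\rho'=e^{-\beta K}/\beta\to\infty$. If $\beta\le\gamma$, both $\rho$ and $\rho'$ diverge. If $\beta K\ge2\log(1/\beta)$, both tend to zero. In the remaining case, $\kappa=\Theta(\beta)$ and $(\beta^2+\gamma)K\to0$, so $\rho=\Theta(\rho')$.

Finally, $\beta=o(\sqrt\gamma)$ gives $|\theta|=\Theta(\gamma/\kappa)=\omega(\sqrt\gamma+\eta)$, whereas $\beta=\omega(\sqrt\gamma)$ gives $|\theta|+\eta=o(\sqrt\gamma)$. Apply Theorem 2. ∎

The last result applies to all algorithms. The agents must be shuffled, since their indices would otherwise reveal $\sigma$.

**Proposition 1.** Suppose that Assumption 1 holds, $d=\omega(\log n)$, $\beta=\omega(n^{-1/2})$, and $t\ge N$. Any algorithm that observes only the entries of $X(t)$, in uniformly random order, has error at least $c\beta$ w.h.p., where $c>0$ is absolute.

*Proof:* By Bernstein's inequality, w.h.p. all regular agents have degree at most $2d$, $Nd/3\le\alpha\le2Nd$, and there are at least $Nb/3$ cross edges. Fix such a graph. Let $S$ count those of the last $N$ steps that select a cross edge whose endpoints are not active again before time $t$. Then $\mathbb ES\ge N(\beta/6)(1-12/N)^N$.

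Changing one step changes $S$ by at most three, so the Efron–Stein inequality gives $\operatorname{Var}S=O(N)$. Thus w.h.p. there are $S\ge c\beta N$ disjoint pairs with equal states and opposite labels.

Condition on the trajectory, on the algorithm's internal randomness, and on the shuffle up to swaps within these pairs. The output is then fixed, while the swaps are independent and fair. For either $\iota$, each pair independently contains an error with probability at least $1/2$. Hence $\operatorname{Err}\ge S/(3N)$ w.h.p. ∎

## V. Examples

We illustrate the results analytically, with $a=n^{1/2}$ and $g=n^{1/4}$, so that $\gamma\sim n^{-1/4}$. Half of the stubborn agents have state $1$ and half have state $-1$.

*Example 1.* Link each half uniformly to one community, so that $\zeta=\nu=1$. Take $\theta_0=1/2$ and $\beta=(\log n)^{-2}$. Then (1) holds, and the interval of [9] ends at $o(n\log^2n)$. By Theorem 2, $k$-means in fact changes from success to failure at $t\sim(N/16)\log^3n$. By Corollary 1, Algorithm 1 succeeds for every sequence $t=\omega(n)$.

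*Example 2.* With the same stubborn links, let $\beta=c\log\log n/\log n$ and consider the long run. By Corollary 2, Algorithm 1 succeeds for $c<4\log2$, and no threshold estimate succeeds for $c>4\log2$. In comparison, $k$-means already fails for $\beta=\omega(n^{-1/8})$.

*Example 3.* Let $\beta=(\log n)^{-2}$ and make all entries of $L^{(\rm s)}$ equal, so that $\zeta=0$ and $\nu=1$. Take $X(0)=\sigma/n$ and $t=\lfloor n\log^{3/2}n\rfloor$. Condition (1) holds, the initial averages differ, and $t$ lies in the interval of [9]. Yet every threshold estimate fails, by Theorem 1(ii).

## VI. Conclusion

Under weak stubborn influence, recovery by thresholding one snapshot is governed by the effective gap (4). The median attains the critical scale $\gamma$, while $k$-means requires $\sqrt\gamma$. Two questions remain open. Theorem 1 does not decide the case $|\theta|=O(\eta)$ with $\eta=\omega(\gamma)$, where initial or finite-size fluctuations dominate. We also do not know whether an estimate that is not based on a threshold can succeed when $\beta\to0$ and (9) is violated.

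## Appendix

### A. Typical Graphs

Let $A$ be the adjacency matrix among regular agents, and $U$ the one between regular and stubborn agents. Let $d_i,b_i,g_i$ be the total, cross, and stubborn degrees of $i$, and put $D=\operatorname{diag}(d_i)$. Let $\bar A$ have entry $l_{\rm s}$ where $\sigma_i=\sigma_j$, including the diagonal, and $l_{\rm d}$ elsewhere. Define

$$\epsilon=\sqrt\gamma,\qquad H=\frac{D-A}{2d},\qquad\bar H=\frac{dI-\bar A}{2d},\qquad w=H\sigma-\kappa\sigma.$$

Thus $w_i=\sigma_i[b_i-b+(g_i-g)/2]/d$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{\mathbf 1,\sigma\}$, and $\Pi^\perp=I-\Pi$. Then

$$\bar H\mathbf 1=\tfrac\gamma2\mathbf 1,\qquad\bar H\sigma=\kappa\sigma,\qquad\bar H\Pi^\perp=\tfrac12\Pi^\perp.$$

A graph is *typical* if the following hold.

- **(G1)** $\max_i|d_i-d|+\|A-\bar A\|\le\epsilon d$. For all $i$, $g_i\le2g$, $b_i\le2\kappa d$, and $|w_i|\le\sqrt{\kappa\gamma}$.
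- **(G2)** $|\langle w,y\rangle|\le\sqrt{\kappa\gamma/N}$ for $y\in\{\mathbf 1,\sigma,X(0)\}$.
- **(G3)** Both $|\langle\sigma,Uz\rangle-g\zeta|$ and $|\langle\sigma,U\mathbf 1\rangle|$ are at most $g/\sqrt N$, and $|\alpha/\bar\alpha-1|\le\gamma$.
- **(G4)** $(Ng)^{-1}\sum_{i,j}U_{ij}|z_j-x|\ge\nu-3N^{-1/4}$ for all $x\in[-1,1]$.

We check that these hold w.h.p. The matrix Bernstein inequality [12, Theorem 1.4] states that independent, centered, symmetric $N\times N$ matrices $S_j$ of norm at most one satisfy

$$\mathbb P\Big\{\Big\|\sum_jS_j\Big\|\ge x\Big\}\le2N\exp\Big(-\frac{x^2/2}{\|\sum_j\mathbb ES_j^2\|+x/3}\Big).$$

For $A-\mathbb EA$ the variance parameter is at most $d$, and $\epsilon d=\sqrt{gd}$. The variables $d_i,g_i,b_i,dw_i$ have variances at most $d,g,b,\kappa d$. The matrix and scalar inequalities therefore give (G1) outside an event of probability $O(Ne^{-cg})=o(1)$.

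The variables in (G2) are centered and have variance at most $2\kappa/(Nd)$. The two inner products in (G3) have variance at most $g/N$, and $\operatorname{Var}\alpha\le\bar\alpha=\Theta(Nd)$. By Chebyshev's inequality and (3), conditions (G2) and (G3) fail with probability $O(1/g)$.

The left side of (G4) has mean at least $\nu$ and variance at most $4/(Ng)$. Under (G1) it is $2$-Lipschitz in $x$. Chebyshev's inequality on a grid of mesh $N^{-1/4}$ gives (G4).

From now on, fix a typical graph and put $\delta=d/\alpha$. Then $\delta=O(1/N)=O(\gamma)$, $\delta t=(1+O(\gamma))\tau$, and $\|H-\bar H\|\le\epsilon$. Let $J(t)$ be the diagonal projection onto inactive agents, and let $T(t)=Q(t)-J(t)$. Writing $\mathbb E_t$ for expectation given the past, we have

$$\mathbb E_tJ=I-\frac{\delta D}d,\qquad\mathbb E_tT=\frac{\delta(D+A)}{2d},\qquad\mathbb E_tQ=I-\delta H,\qquad\mathbb E_tR=\frac{\delta U}{2d}.\tag{10}$$

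Each agent is active with probability between $(1-\epsilon)\delta$ and $(1+\epsilon)\delta$. A step selects a cross edge with probability at most $N\kappa\delta$, and a stubborn edge with probability at most $2N\gamma\delta$. Both $T$ and $Q$ are symmetric with spectrum in $[0,1]$, so $\|Tx\|^2\le\langle x,Tx\rangle$ and $\|Qx\|^2\le\langle x,Qx\rangle$. Finally, for nonnegative $x,y$, (G1) gives

$$\langle x,Ay\rangle/d\le2\langle\mathbf 1,x\rangle\langle\mathbf 1,y\rangle+\epsilon\|x\|\|y\|.\tag{11}$$

### B. Proof of Lemma 1

Let $\Xi$ be any of $P,\tilde P,Z$. For $k\ge1$,

$$\Xi^k(t+1)=J\Xi^k(t)+T\Xi^{k-1}(t).\tag{12}$$

For $k=0$, the last term is replaced by $\xi_je_i$ when $i$ meets the stubborn agent $j$, and by zero otherwise. Here $\xi_j$ equals $(z_j-m(t))/2$, its absolute value, or $1$, respectively. Define

$$s_k=\sup_t\mathbb E\|Z^k(t)\|^2,\qquad q_k=\sup_t\|\langle\mathbf 1,Z^k(t)\rangle\|_{\mathbb E},\qquad s_{-1}=\gamma,\qquad q_{-1}=0.$$

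*Second moments.* The two terms in (12) have disjoint supports. By (10) and (11),

$$\mathbb E\|Z^k(t+1)\|^2\le\big(1-(1-\epsilon)\delta\big)\mathbb E\|Z^k(t)\|^2+\delta\big[(\tfrac12+\epsilon)s_{k-1}+q_{k-1}^2\big].$$

For $k=0$ the bracket is replaced by $2\gamma$. As $Z^k(0)=0$,

$$(1-\epsilon)s_0\le2\gamma,\qquad(1-\epsilon)s_k\le(\tfrac12+\epsilon)s_{k-1}+q_{k-1}^2\quad(k\ge1).\tag{13}$$

*Linear statistics.* Let $(f,\lambda)$ be $(\mathbf 1,1-\gamma/2)$ or $(\sigma,1-\kappa)$, and put $y_k=\langle f,\Xi^k\rangle$ and $y_{-1}=0$. By (G1), the entries of $Df/d-f$ and of $(D+A)f/(2d)-\lambda f$ are $O(\epsilon)$. Therefore

$$y_k(t+1)=(1-\delta)y_k(t)+\delta\lambda y_{k-1}(t)+\delta\mathbb I_{[k=0]}\pi(t)+\delta r_k(t)+\chi_k(t),$$

where $\pi(t)=(Nd)^{-1}\sum_{i,j}U_{ij}f_i\xi_j$, the $\chi_k(t)$ are martingale differences, and

$$\|r_k\|_{\mathbb E}\le C\epsilon(q_k+q_{k-1}),\qquad\mathbb E\chi_k^2\le C\delta(s_k+s_{k-1})/N.\tag{14}$$

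For the second bound, note that an active agent $i$ changes $y_k$ by at most $(Z^k_i+Z^{k-1}_i)/N$. For $k=0$, the term $Z^{k-1}_i$ is replaced by the indicator of a stubborn step.

Let $p_k(j)=\binom jk\delta^k(1-\delta)^{j-k}$. The recursion has the solution

$$y_k(t)=\hat y_k(t)+\sum_{\ell\le k}\sum_{s<t}\lambda^{k-\ell}p_{k-\ell}(t-1-s)\big[\delta r_\ell(s)+\chi_\ell(s)\big],\tag{15}$$

where $\hat y_k(t)=\lambda^k\sum_{s<t}\delta p_k(t-1-s)\pi(s)$. The weights satisfy

$$1\ge\sum_{j<t}\delta p_k(j)=\mathbb P\{\operatorname{Bin}(t,\delta)>k\}\ge1-2^k(1-\delta/2)^t\ge1-2^ke^{-\tau/4}.\tag{16}$$

Using orthogonality of the martingale differences for each $\ell$, we obtain

$$\|y_k(t)-\hat y_k(t)\|_{\mathbb E}\le C\sum_{\ell=-1}^k\big(\epsilon q_\ell+\sqrt{s_\ell/N}\big).\tag{17}$$

*(a)* Suppose that $q_\ell\le3\gamma$ for all $\ell<k$. Since $\epsilon K\to0$ and $\gamma\le2^{-K}$, (13) gives $s_\ell\le C\gamma2^{-\ell}$ for $\ell\le k$, with an absolute constant. For $\Xi=Z$ and $f=\mathbf 1$, we have $0\le\hat y_k\le2\gamma$. So (17) and (3) give

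$$(1-C\epsilon)q_k\le2\gamma+C\epsilon K\gamma+C\sqrt{\gamma/N}=(2+o(1))\gamma.$$

Thus $q_k\le3\gamma$, and (a) follows by induction.

*(b)* Put $\Phi^{k\ell}_i=Z^k_iZ^\ell_i-\mathbb I_{[k=\ell]}2^{-k}Z^k_i\ge0$, and let $F^*_{k\ell}=\sup_tF_{k\ell}$. Suppose $k,\ell\ge1$. When regular agents $i,j$ meet, the new value of $\Phi^{k\ell}$ at each of them is

$$\tfrac14\big(\Phi^{k-1,\ell-1}_i+\Phi^{k-1,\ell-1}_j+Z^{k-1}_iZ^{\ell-1}_j+Z^{k-1}_jZ^{\ell-1}_i\big).$$

After a stubborn step at $i$, it is $\frac14\Phi^{k-1,\ell-1}_i$. Arguing as for (13), with (11) and (a), gives

$$(1-\epsilon)F^*_{k\ell}\le\tfrac{1+\epsilon}2F^*_{k-1,\ell-1}+9\gamma^2+C\epsilon\gamma2^{-(k+\ell)/2}.$$

At the boundary, $F^*_{00}=0$. For $\ell\ge1$, the value $\Phi^{0\ell}_i$ of an active agent becomes $0$ after a regular step and $Z^{\ell-1}_i/2$ after a stubborn step. Hence $(1-\epsilon)F^*_{0\ell}\le\gamma q_{\ell-1}\le3\gamma^2$. Iteration yields

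$$F^*_{k\ell}\le C\gamma^2+C\epsilon K\gamma2^{-(k+\ell)/2},$$

and $\epsilon K\to0$.

*(c)* By (a), the right side of (17) is $o(\gamma)$. For $(\Xi,f)=(Z,\mathbf 1)$, $(\tilde P,\mathbf 1)$, and $(P,\sigma)$, conditions (G1), (G4), and (G3) give, respectively,

$$\pi\le2\gamma,\qquad\pi\ge\tfrac\gamma2(\nu-o(1)),\qquad|\pi-\gamma\zeta/2|\le\gamma/\sqrt N.$$

Now use (16) and $(1-\gamma/2)^K\to1$.

*(d)* Sum (15) over $k<K$ for $(\Xi,f)=(P,\sigma)$. By (16) and $\gamma2^K\le1$,

$$\sum_{k<K}\hat y_k=\frac{\gamma\zeta}{2\kappa}\big[1-(1-\kappa)^K\big]+O\big(\gamma K/\sqrt N+e^{-\tau/4}\big).$$

The terms $r_\ell$ contribute at most $C\epsilon K^2\gamma=o(\gamma)$ in norm. The total coefficient of $\chi_\ell(s)$ is nonnegative and at most

$$\sum_{j\ge0}\lambda^jp_j(t-1-s)=(1-\delta\kappa)^{t-1-s}.$$

By (14), the martingale terms therefore have norm at most $C\sum_\ell\sqrt{\gamma2^{-\ell}/(N\kappa)}$. All these errors are $O(\eta)$. ∎

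### C. Proof of Lemma 2

*Step 1: Contraction within communities.* Let $y=\bar y\mathbf 1+\vartheta\sigma+u$, with $u=\Pi^\perp y$. Let $y'=Qy+Rz'+Tp$, where $y,z',p$ are determined by the past. We claim that

$$\mathbb E_t\|\Pi^\perp y'\|^2\le(1-0.45\delta)\|u\|^2+C\delta\Big(\kappa\vartheta^2+\gamma\max_j(z'_j-\bar y)^2+\|p\|^2\Big).\tag{18}$$

Put $h=(Q-I)\Pi y+Rz'$, a vector supported on the active agents. It vanishes for an edge within a community. Its active entries are $\pm\vartheta$ for a cross edge, and $(z'_j-\bar y-\vartheta\sigma_i)/2$ for a stubborn edge. We have

$$\|\Pi^\perp y'\|^2\le\|y'-\Pi y\|^2=\|Ju\|^2+\|Tu+h+Tp\|^2\le\|Qu\|^2+0.01\|Tu\|^2+C\|h\|^2+C\|Tp\|^2.$$

Here $\mathbb E_t\|Qu\|^2\le\|u\|^2-\delta\langle u,Hu\rangle$ and $\langle u,Hu\rangle\ge(\frac12-\epsilon)\|u\|^2$. Also $\mathbb E_t\|Tx\|^2\le(1+\epsilon)\delta\|x\|^2$ for every $x$. The probabilities of cross and stubborn steps bound $\mathbb E_t\|h\|^2$, which proves (18).

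Taking $y=X(t)$, $z'=z$, and $p=0$ gives

$$\|\Pi^\perp X(t)\|_{\mathbb E}\le C\big(\sqrt\kappa+e^{-\tau/5}\big).\tag{19}$$

*Step 2: Total variance.* Write $x=X-m\mathbf 1=\vartheta\sigma+u$ with $u=\Pi^\perp X$. By (G1) and (G2),

$$\langle x,Hx\rangle\ge\big(\kappa-\sqrt{\kappa\gamma/N}\big)\vartheta^2-2\sqrt{\kappa\gamma}\,|\vartheta|\|u\|+(\tfrac12-\epsilon)\|u\|^2\ge\tfrac34\kappa\|x\|^2.$$

The last inequality uses $2\sqrt{\kappa\gamma}\,|\vartheta|\|u\|\le4\kappa\gamma\vartheta^2+\|u\|^2/4$. Next,

$$\|x(t+1)\|^2\le\|X(t+1)-m(t)\mathbf 1\|^2\le\langle x(t),Qx(t)\rangle+\tfrac4N\mathbb I_{[\text{stubborn step}]}.$$

Taking expectations and iterating gives

$$\mathbb E\|X(t)-m(t)\mathbf 1\|^2\le C\big(e^{-\kappa\tau/2}+\gamma/\kappa\big).\tag{20}$$

*Step 3: The gap of $X$.* We correct $\sigma$ so that it is closer to an eigenvector of $H$. Put

$$\psi=-(\tfrac12-\kappa)^{-1}\Pi^\perp w,\qquad v=\sigma+\psi.$$

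Then $\|\psi\|\le3\sqrt{\kappa\gamma}$ and $Hv-\kappa v=\Pi w+(H-\bar H)\psi$. By (G2), $\|\Pi w\|\le2\sqrt{\kappa\gamma/N}$. By (G1), both $(H-\bar H)\mathbf 1$ and $(H-\bar H)\sigma=w$ have norm $O(\sqrt{\kappa\gamma})$. Since $H-\bar H$ is symmetric,

$$|\langle Hv-\kappa v,X\rangle|\le C\big(\sqrt{\kappa\gamma/N}+\kappa\gamma+\epsilon\sqrt{\kappa\gamma}\,\|\Pi^\perp X\|\big).$$

Also $|\langle v,Uz\rangle/(2d)-\gamma\zeta/2|\le\gamma/\sqrt N+\gamma\|\psi\|$. By (10) and (19), $G(t)=\langle v,X(t)\rangle$ therefore satisfies

$$G(t+1)=(1-\delta\kappa)G(t)+\delta\gamma\zeta/2+\delta r(t)+\chi(t),\tag{21}$$

where $\chi(t)$ is a martingale difference and

$$\|r(t)\|_{\mathbb E}\le C\big(\sqrt{\kappa\gamma/N}+\kappa\gamma+\gamma e^{-\tau/5}\big).$$

To bound $\chi$, split $v=\sigma+\psi$. An active agent $i$ changes $\langle\psi,X\rangle$ by at most $|\psi_i|/N$. The change in $\langle\sigma,X\rangle$ has size zero on an internal edge, $|X_i-X_j|/N$ on a cross edge, and at most $1/N$ on a stubborn edge. Using $b_i\le2\kappa d$ and (20),

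$$\mathbb E\chi(t)^2\le\frac{C\delta}N\big(\|\psi\|^2+\kappa\,\mathbb E\|X-m\mathbf 1\|^2+\gamma\big)\le\frac{C\delta}N\big(\gamma+\kappa e^{-\kappa\tau/2}\big).$$

Now solve (21). The terms $r$ contribute at most $C(\gamma+\sqrt{\gamma/(N\kappa)})$ in norm. The martingale terms have total second moment at most $C(\gamma/\kappa+e^{-\kappa\tau/2})/N$. By (G2), $G(0)=\theta_0+O(\sqrt{\kappa\gamma/N})$. Finally, uniformly in $t$,

$$(1-\delta\kappa)^t=e^{-\kappa\tau(1+O(\gamma))}=e^{-\kappa\tau}+O(\gamma).$$

It follows that

$$\Big\|G(t)-\theta_0e^{-\kappa\tau}-\frac{\gamma\zeta}{2\kappa}(1-e^{-\kappa\tau})\Big\|_{\mathbb E}\le C\eta(t).\tag{22}$$

*Step 4: Removing the tokens.* Write $Y=X-P=\mu\mathbf 1+\vartheta_Y\sigma+u_Y$, with $u_Y=\Pi^\perp Y$. Then

$$\vartheta_Y=G-\langle\sigma,P\rangle-\langle\psi,P\rangle-\langle\psi,u_Y\rangle.$$

Lemma 1(a) gives $\|\langle\psi,P\rangle\|_{\mathbb E}\le C\gamma$. Together with Lemma 1(d) and (22), this yields

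$$\mathbb E\big(\vartheta_Y(t)-\theta(t)\big)^2\le C\eta(t)^2+C\kappa\gamma\,\mathbb E\|u_Y(t)\|^2.\tag{23}$$

Summing (12) over all generations and subtracting from (2), we get

$$Y(t+1)=QY(t)+m(t)R\mathbf 1+TP^{K-1}(t).$$

Apply (18) with $z'=m\mathbf 1$ and $p=P^{K-1}$. Lemma 1(a) and (3) give $\gamma\,\mathbb E(m-\mu)^2\le9\gamma^3K^2\le C\gamma^2$ and $\mathbb E\|P^{K-1}\|^2\le C\gamma^2$. Using (23) and absorbing its last term into the contraction,

$$\mathbb E\|u_Y(t+1)\|^2\le(1-0.44\delta)\,\mathbb E\|u_Y(t)\|^2+C\delta\big(\kappa\theta(t)^2+\eta(t)^2\big).\tag{24}$$

For $s\le t$, put $\Delta=\tau(t)-\tau(s)$. From (5), $\eta(s)\le e^{\Delta/5}\eta(t)$. As a function of $\tau$, (4) satisfies $|\dot\theta+\kappa\theta|\le\gamma$, so

$$|\theta(s)|\le e^{\kappa\Delta}\big(|\theta(t)|+\gamma\Delta\big).$$

Also $(1-0.44\delta)^{t-s}\le e^{-0.43\Delta}$ and $\|u_Y(0)\|\le1$. Since $0.43>2/5$ and $\kappa\to0$, iterating (24) gives

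$$\mathbb E\|u_Y(t)\|^2\le C\big(\kappa\theta(t)^2+\eta(t)^2\big).$$

As $V=(\vartheta_Y-\theta)\sigma+u_Y$, this bound and (23) prove (6). ∎
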